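# Non-Interactive Secret Assignment of Orthogonal Sequences from Subset or Linear Keys: A Sharp Threshold at Two Colluding Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLORAS, a design for differentially private wireless federated learning, needs $K$ clients to occupy distinct orthogonal sequences while the base station does not know who uses which. Its assignment rule uses one common key, so one client who colludes with the base station exposes all the others. We ask how many sequences are needed to withstand $t$ colluders. The clients send no messages to arrange the assignment and hold *commuting keys*, a class that contains independent keys shared by arbitrary subsets and all linear key predistribution schemes.

For $t=1$, we give a perfectly anonymous scheme that achieves any fixed failure probability with $O(K\log K)$ sequences. If each client needs $m$ sequences and $\log K\ll m\ll K$, then $(1+o(1))mK$ suffice.

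For $t\ge2$ and $K\ge6$, perfect anonymity with failure probability $\eta$ requires more than $(1-\eta)\binom K2/\eta$ sequences, while $\lceil\binom K2/\eta\rceil$ suffice without keys. The quadratic order persists under $(\epsilon,\delta)$-anonymity for constant $\epsilon$, $\delta=o(K^{-4})$ and small constant $\eta$. Under $(0,\delta)$-anonymity with $\delta\le1/4$, keys reduce the fraction of collided transmissions by a factor of at most $O(1+K\delta)$. For $t=2$, this is tight up to logarithms on a family of parameters.

## I. Introduction

In federated learning (FL), many clients train one model by repeatedly uploading updates to a server [2]. In a wireless network these uploads share a fading channel, and they can reveal the data from which they were computed. An uplink design therefore has to economize on bandwidth and limit what the base station (BS) learns about each client.

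Wei, Wang, Huang, Shen, Yang and Poor [1] addressed both needs with FLORAS. Each client spreads its update with an orthogonal sequence, which removes the need for channel state information at the transmitters. The design makes two demands on the assignment of sequences. Different clients must use different sequences, and the BS must not know who uses which.

The reference mechanism of [1, Sec. V-D] meets both demands by deriving a permutation from a key that every client holds. The general design problem is left outside the scope of that work. The mechanism requires every client to be trusted: a BS that enrolls one device of its own obtains the key and the entire assignment.

The obvious alternative is for each client to pick a sequence privately at random. No coalition learns anything about the other clients' choices, but avoiding collisions among $K$ clients then takes on the order of $K^2$ sequences. Between these extremes lie pairwise keys, group keys and secret-shared keys, which are the usual way to make aggregation resist collusion. We ask whether they can provide both properties at less than quadratic cost.

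Our results concern assignments computed without client messages from commuting keys (Definition 1). The main contributions are as follows.

- **One colluder costs little.** We propose ROOTS, in which the clients elect the user of each sequence without communicating. It is perfectly anonymous against the BS and one client, and needs $O(K\log K)$ sequences for a fixed failure probability. When each client needs $m$ sequences and $\log K\ll m\ll K$, its bandwidth and its collision rate are both asymptotically optimal (Theorems 1 and 6).
- **Against two colluders, keys are nearly useless.** For $K\ge3t$, perfect anonymity against $t$ colluders forces any $2t$ clients' choices to be independent and identically distributed, given common information. For $t\ge2$ and $K\ge6$, this determines the number of sequences needed for failure probability $\eta$ up to rounding and a factor $1-\eta$ (Theorem 4).
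- **The barrier is robust.** It holds up to constants for differential anonymity with constant $\epsilon$, $\delta=o(K^{-4})$ and small constant $\eta$ (Theorem 5). For the collision rate under statistical anonymity, it holds up to $\delta=O(1/K)$, and this exponent is sharp (Theorems 2 and 6). A secret setup of fixed size does not remove it over sufficiently many rounds with fresh keys (Corollary 1).
- **Schemes that never collide leak.** In any such scheme, $t$ random colluders narrow the user of a sequence to at most $2K/t$ candidates on average (Theorem 7).

Section II reviews related work and Section III gives the model. Section IV presents ROOTS. Section V analyzes its privacy, and Section VI states the converse results. Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Privacy and Anonymity for Wireless FL

Over-the-air aggregation [3] can obtain differential privacy (DP) from channel noise and from noise added by the clients [4], [5]. FLORAS [1] obtains it from unused sequences, for a prescribed receiver. Our results do not rely on that analysis. They concern the assignment assumption beneath it.

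Hiding the sender of each report is the premise of the shuffle model [6]. Shuffling amplifies local privacy [7] and achieves near-optimal tradeoffs between accuracy and communication in mean estimation [8]. Imperfect shufflers are studied in [9], [10], and our anonymity definition adapts the swap-based notion of [9].

### B. Coordination from Pre-Shared Keys

Cramer, Damgård and Ishai [11] showed how parties can turn keys held by subsets into Shamir shares of a random value without interaction. ROOTS uses their conversion. It also uses the idea behind the Hamming-code strategy for Ebert's hat game [12], in which individually unavoidable errors are made to occur together.

Secret leader election [13], pseudorandom correlation functions [14] and anonymous routers [15] address related tasks under structured computational assumptions. Symmetry breaking that uses the channel itself is studied in [16]. These approaches lie outside our model.

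Our condition on keys says that any two coalitions' views are independent given their Gács–Körner common part [17]. The same condition separates trivial from complete correlations in two-party cryptography [18]. The tournament argument in Theorem 7 is a variant of the halving argument of Yannakakis [19]. We know of no earlier bounds on the number of sequences as a function of the number of colluders in this setting.

## III. System Model

### A. Communication Model

Consider one FL round with $K$ scheduled clients and $N$ orthonormal sequences $\mathbf a_1,\dots,\mathbf a_N$. Client $k$ splits its report into $m$ blocks $\mathbf z_{k,1},\dots,\mathbf z_{k,m}$, including any pilots. It selects an $m$-element set $S_k=\{S_k(1)<\dots<S_k(m)\}\subseteq[N]$. The BS receives

$$\mathbf Y=\sum_{k=1}^K h_k\sum_{j=1}^m \mathbf a_{S_k(j)}\mathbf z_{k,j}^{T}+\mathbf N, \tag{1}$$

where $h_k$ is the channel gain and $\mathbf N$ is independent noise. FLORAS has $m=1$. The sequences have length at least $N$, so $N/m$ measures the bandwidth.

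Let $b_k^x=\mathbf 1\{x\in S_k\}$ and $n_x=\sum_k b_k^x$. The *failure probability* and the *collision rate* are

$$\eta=\mathbb P[\,n_x\ge2\text{ for some }x\,],\qquad \ell=\frac1{mK}\,\mathbb E\sum_{x=1}^N n_x\mathbf 1\{n_x\ge2\}.$$

We write $Q=\binom K2$ and use natural logarithms.

Our baseline is *random selection*, which uses no keys. The sequences are split into $B=\lfloor N/m\rfloor$ blocks of size $m$, and each client privately picks a uniform block. It has

$$\eta\le Q/B,\qquad \ell\le (K-1)/B. \tag{2}$$

### B. Key Model

The BS holds a random variable $V_0$, which includes all public randomness. Client $k$ holds $V_k$, which includes its private coins. These variables take finitely many values, and we discard outcomes of probability zero.

An *assignment scheme* makes $S_k$ an arbitrary function of $(V_0,V_k)$. The BS may thus send the clients anything it knows, but the clients send nothing to arrange the assignment.

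For $A\subseteq[K]$, let $V_A=(V_0,(V_k)_{k\in A})$. Let $\mathcal F_A$ be the $\sigma$-field generated by $V_A$, and let $\mathbb E_A=\mathbb E[\,\cdot\mid\mathcal F_A]$. We abbreviate $\mathbb E_{\{1,2\}}$ to $\mathbb E_{12}$, and similarly for other sets.

**Definition 1 (Commuting keys).** The keys *commute* if $\mathbb E_A\mathbb E_B=\mathbb E_B\mathbb E_A$ for all $A,B\subseteq[K]$.

Two families of keys have this property, with no restriction on their length.

1. *Subset keys.* There are independent keys, each given to a fixed subset of the parties. Here $\mathbb E_A$ averages over the keys missing from $V_A$, and such averages commute. This covers the common key of [1] and ideal pairwise keys as in [20].
2. *Linear keys.* A master key is uniform on a finite abelian group, and each $V_k$ is a homomorphic image of it. Here $\mathbb E_A$ averages over translations by a subgroup, and such averages commute. This covers Shamir shares, zero-sum masks and Blom's scheme [21].

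A dealer who hands out a fresh random permutation in every round does not produce commuting keys. We return to dealers in Section VI-C.

## IV. ROOTS

We now present ROOTS (Random Ownership of Orthogonal sequences Through Shares) and bound its collisions.

### A. Algorithm Design

The parameters are integers $n\ge t\ge1$ and $r\ge1$, and a prime power $q$. The projective space of $\mathbb F_q^{n+1}$ has $J$ points, and $\Lambda$ lines pass through each point, where

$$J=\frac{q^{n+1}-1}{q-1},\qquad \Lambda=\frac{q^n-1}{q-1}.$$

We require $t+2\le K\le J$. Steps 1–3 are carried out independently for every sequence $x\in[N]$.

**Step 1: Public points.** Public randomness assigns the clients distinct, uniformly random projective points, represented by vectors $\mathbf v_1,\dots,\mathbf v_K$. It also provides a uniform matrix $\mathbf G_0\in\mathbb F_q^{r\times(n+1)}$. For each $t$-element set $A\subseteq[K]$, let $W_A$ be the span of $\{\mathbf v_k:k\in A\}$, and let $\mathbf P_A$ be a public projection with kernel $W_A$.

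**Step 2: Shares.** For each $t$-element set $A$, the clients *outside* $A$ share an independent uniform key $\mathbf R_A\in\mathbb F_q^{r\times(n+1)}$. Define

$$\mathbf G=\mathbf G_0+\sum_{|A|=t}\mathbf R_A\mathbf P_A .$$

Client $k$ can compute $\mathbf G\mathbf v_k$, because $\mathbf P_A\mathbf v_k=0$ for every key $\mathbf R_A$ that it lacks.

**Step 3: Claims.** Client $k$ *claims* the sequence if $\mathbf G\mathbf v_k=0$.

**Step 4: Selection.** A client with at least $m$ claims takes a uniform $m$-element subset of them as $S_k$. Any other client is called *short* and takes a uniform $m$-element subset of $[N]$.

The scheme uses only subset keys.

### B. Preliminary Analysis

Let $p=q^{-r}$ and $\beta=\mathbb P[\mathrm{Bin}(N,p)<m]$.

**Lemma 1.** *ROOTS satisfies*

$$\eta\le K\beta+Np^2\Lambda^2,\qquad \ell\le2\beta+Np^2\Lambda/m.$$

*The probability that a given client claims a given sequence together with some other client is at most $p^2\Lambda$.*

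*Proof.* The matrix $\mathbf G$ is uniform and independent of the points. Hence each claim has probability $p$, and each client is short with probability $\beta$.

If two clients claim a sequence, then $\mathbf G$ vanishes on the line through their points. For a given line this has probability $p^2$. There are $\Lambda$ lines through each point, and $J\Lambda/(q+1)\le\Lambda^2$ lines in total. Union bounds give the last statement and the bound on $\eta$.

A short client makes $m$ transmissions, and each spoils at most one transmission of a sole claimant. Every remaining collided transmission comes from a shared claim. Thus $mK\ell\le2mK\beta+NKp^2\Lambda$. ∎

**Remark 1 (Source of the gain).** For $t=n=r=1$, the map $\mathbf G$ is a random linear form on a projective line. A nonzero form has exactly one root, so at most one client claims the sequence. Any two clients still claim it together with probability $p^2$, as they would if they acted independently. However, all $Q$ of these events are now the single event $\mathbf G=0$.

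**Remark 2 (Key storage).** As in [11], each subset can derive its keys for all sequences and rounds from one seed of a pseudorandom function. For $t=1$, a client then stores $K-1$ seeds. The guarantees below are proved for uniform keys and become computational under this substitution.

## V. Differential Privacy Analysis

### A. Preliminaries

Let $S=(S_1,\dots,S_K)$, and let $S^{ij}$ be $S$ with entries $i$ and $j$ exchanged.

**Definition 2 (Anonymity).** A scheme is *$(t,\epsilon,\delta)$-anonymous* if

$$\mathbb E\,\phi(V_A,S)\le e^{\epsilon}\,\mathbb E\,\phi(V_A,S^{ij})+\delta$$

for every $A\subseteq[K]$ with $|A|\le t$, all distinct $i,j\notin A$, and every function $\phi$ with values in $[0,1]$. It is *perfectly $t$-anonymous* if this holds with $\epsilon=\delta=0$.

Colluders follow the protocol and pool their views with the BS. Perfect anonymity says that, given this pooled view, the honest clients' sets are exchangeable. The rule of [1] is perfectly $0$-anonymous, and random selection is perfectly $t$-anonymous for every $t$.

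A mechanism is *client-level $(\epsilon,\delta)$-DP* if the same inequality holds between its outputs on any two datasets that differ only in the data of one honest client. A randomizer is *$\epsilon_0$-locally private* if it holds, with $\epsilon=\epsilon_0$ and $\delta=0$, between the outputs on any two inputs.

### B. Anonymity of ROOTS

**Theorem 1 (One colluder).** *Let $K\ge3$ and $t=n=r=1$, and let $q\ge K$ be prime. Then ROOTS is perfectly $1$-anonymous. The parameters can be chosen to give either of the following.*

*(i) For $m=1$ and any $\eta_0\in(0,1)$, the failure probability is at most $\eta_0$ with*

$$N=O\big(K\log(K/\eta_0)+\eta_0^{-1}\log^2(K/\eta_0)\big).$$

*(ii) If $K\to\infty$ with $m/\log K\to\infty$ and $m/K\to0$, then*

$$N=(1+o(1))\,mK,\qquad \eta=o(1),\qquad \ell\le(1+o(1))\,m/N.$$

*Proof.* See Appendix A. ∎

Every scheme with $\eta<1$ needs $N\ge mK$. Theorem 6 below shows that every perfectly $1$-anonymous scheme with commuting keys has $\ell\ge m/N$. Part (ii) is therefore asymptotically optimal in both quantities.

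**Theorem 2 (Several colluders).** *ROOTS is $(t,0,\delta)$-anonymous with*

$$\delta=4Np\,\big(q^{\,t-n-1}+p\Lambda\big).$$

*In particular, fix $n\ge t\ge2$ and let $q\to\infty$ with $K=J$, $m=1$, $r=2n-1$ and $N=\lceil q^r\log q^r\rceil$. Then, suppressing powers of $\log K$,*

$$N=\tilde\Theta(K^{2-1/n}),\quad \eta=\tilde O(K^{-1/n}),\quad \ell=\tilde O\Big(K^{-1/n}\cdot\frac KN\Big),\quad \delta=\tilde\Theta\big(K^{-1+(t-1)/n}\big).$$

*Proof.* See Appendix A. ∎

For every fixed $t$ and $c>0$, a leakage of $\delta=K^{-1+c}$ thus permits a polynomial gain over random selection. In DP, one normally asks for $\delta$ well below $1/K$.

### C. Client-Level Differential Privacy

We next record what anonymity provides against a BS that runs an arbitrary receiver.

**Theorem 3.** *Suppose that the assignment is perfectly $t$-anonymous and independent of the reports. Suppose that all honest clients produce their reports by independent runs of the same $\epsilon_0$-locally private randomizer. Suppose also that their channel gains are independent and identically distributed (IID), and independent of the keys, the reports and all side information of the coalition.*

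*Let $K'=K-t$ and $\delta\in(0,1)$, with $\epsilon_0\le\log\frac{K'}{16\log(2/\delta)}$. Then the one-round view of the BS and any $t$ clients, including $\mathbf Y$, is client-level $(\epsilon,\delta)$-DP with*

$$\epsilon=\log\left(1+\frac{e^{\epsilon_0}-1}{e^{\epsilon_0}+1}\left(\frac{8\sqrt{e^{\epsilon_0}\log(4/\delta)}}{\sqrt{K'}}+\frac{8e^{\epsilon_0}}{K'}\right)\right).$$

*Proof.* Given the coalition's keys, the honest pairs $(S_k,h_k)$ are exchangeable and independent of the reports. By (1), permuting the honest reports does not change the law of the view. The view can therefore be simulated from a uniformly shuffled list of those reports. By [7, Theorem 3.1], a shuffled list of $K'$ outputs of an $\epsilon_0$-locally private randomizer is $(\epsilon,\delta)$-DP under the stated condition and with the stated $\epsilon$. Post-processing preserves DP. ∎

For small $\epsilon_0$, this is an amplification by a factor of order $\sqrt{K'/\log(1/\delta)}$. ROOTS keeps it when one client colludes, whereas the common-key rule then reveals the sender of every report. The assumption on the gains excludes a BS that recognizes clients by their channels.

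## VI. Converse Analysis

The results of this section hold for arbitrary assignment functions and keys of any length.

### A. Perfect Anonymity

**Theorem 4.** *Suppose that the keys commute.*

*(i) If the scheme is perfectly $t$-anonymous and $K\ge3t\ge3$, then there is a $\sigma$-field $\mathcal P$ given which any $2t$ of the sets $S_1,\dots,S_K$ are IID.*

*(ii) If the scheme is perfectly $2$-anonymous and $K\ge6$, then*

$$\eta\ge\frac{Q}{Q+N/m-1}.$$

*Consequently, for $t\ge2$, $K\ge6$ and $\eta_0\in(0,1)$, the least number $N^*$ of sequences that allows perfect $t$-anonymity with commuting keys and failure probability at most $\eta_0$ satisfies*

$$(1-\eta_0)\,\frac{mQ}{\eta_0}<N^*\le m\left\lceil\frac Q{\eta_0}\right\rceil .$$

*Proof.* See Appendix B. ∎

Part (i) explains the position of the threshold. One colluder forces pairwise independence, which bounds the mean number of colliding pairs from below but allows them to occur together. Two colluders force four-wise independence, which also controls the variance. The upper bound is achieved by random selection, so resisting two colluders costs almost as much as resisting any number.

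### B. Approximate Anonymity

**Theorem 5.** *Let $m=1$ and $K\ge6$. Every $(2,\epsilon,\delta)$-anonymous scheme with commuting keys has*

$$\eta\ge\frac{e^{-16\epsilon}}6\min\Big\{1,\frac QN\Big\}-2K^4\delta .$$

*Proof.* See Appendix B. ∎

For the collision rate and $\epsilon=0$, we can follow the dependence on $\delta$ much further.

**Theorem 6.** *Suppose that the keys commute and $\delta\le1/2$.*

*(i) If $K\ge3$ and the scheme is $(1,0,\delta)$-anonymous, then $\ell\ge(1-2\delta)^2\,m/N$.*

*(ii) If $K\ge4$ and the scheme is $(2,0,\delta)$-anonymous, then*

$$\ell\ge\frac{(1-2\delta)^3\,m(K-1)}{3\,(N+mK+10NK\delta)} .$$

*Proof.* See Appendix B. ∎

For $N\ge mK$ and $\delta\le1/4$, part (ii) gives

$$\ell=\Omega\Big(\frac{mK}N\cdot\frac1{1+K\delta}\Big).$$

By (2), random selection is therefore optimal up to a constant whenever $t\ge2$ and $\delta=O(1/K)$. For $t=2$, the parameter families of Theorem 2 meet the bound up to logarithmic factors, for every fixed $n\ge2$.

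### C. Secret Setups

A dealer could try to avoid these bounds with a one-time secret, such as secret evaluation points or a secret choice of who holds which key. Suppose that the dealer draws a finite secret $\Sigma$ with an arbitrary law of entropy at most $s$. Given $\Sigma$, the views in rounds $1,\dots,T$ are independent across rounds, and they commute within each round. A party's view in a round may include any function of $\Sigma$. Each round's assignment is computed from that round's views.

Anonymity is now required for the coalition's views and the assignments of all rounds jointly, with the swap applied in any one round. This expresses that a client's transmissions cannot be linked across rounds.

**Corollary 1.** *Let $K\ge4$. If such a $T$-round scheme is $(2,\epsilon,\delta)$-anonymous, then Theorems 5 and 6 apply to at least one of its rounds, under their other hypotheses, with $\delta$ replaced by $\delta+e^\epsilon K\sqrt{s/T}$.*

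*Proof.* See Appendix B. ∎

For example, take $\epsilon=0$, $\delta\le1/K$ and $N\ge mK$. A collision rate of $o(mK/N)$ in every round then requires $s=\Omega(T/K^4)$. The dealer's secret must grow linearly with the number of rounds.

### D. Schemes That Never Collide

The last result assumes no notion of anonymity.

**Theorem 7.** *Suppose that the keys commute and $\eta=0$, and let $1\le t\le K$. For every coalition $A$ and sequence $x$, there is a list of clients, computable from $V_A$, that contains the user of $x$ whenever that user is outside $A$. For every $x$ and every value of the keys, the average size of this list over $t$-element coalitions is at most $2K/t$.*

*Proof.* See Appendix B. ∎

The order $K/t$ is attained by splitting the clients into groups of about $K/(2t)$ and running the rule of [1] in each group, with separate keys and sequences. With constant probability, a given group contains no colluder, and its members are then exchangeable.

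## VII. Conclusion

We have studied how clients can take distinct orthogonal sequences secretly, without interaction and from commuting keys. Perfect anonymity against one colluder is possible with nearly linear bandwidth. Against two or more, it needs almost the full quadratic bandwidth of random selection. A design that must resist such coalitions at linear bandwidth has to relax the anonymity or collision requirement, or leave our model. Reservation rounds, non-orthogonal sequences and non-commuting correlations are possible ways to leave it.

Three gaps remain. For $m=t=1$ and fixed $\eta$, our bounds on $N$ differ by a factor $\log K$. We have not located the threshold in $\delta$ for the failure probability between $K^{-4}$ and $K^{-1}$. For $t\ge3$ and $\delta\gg1/K$, Theorems 2 and 6 do not match.

## Appendix A: Proofs of Theorems 1 and 2

### A. Lemmas

It suffices to consider coalitions of size exactly $t$. Since $K\ge t+2$, a smaller coalition can be enlarged while avoiding the two swapped clients.

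**Lemma 2.** *Fix $A$ with $|A|=t$ and distinct $i,j\notin A$. For one sequence, let $U$ consist of the public randomness and the keys held by $A$. Let $c\in\{0,1\}^K$ be the vector of claims.*

*(i) Given $U$, the matrix $\mathbf G$ is uniform among the matrices with a prescribed restriction to $W_A$.*

*(ii) Let $\Delta$ be the total variation distance between $(U,c)$ and $(U,c^{ij})$. Then the distance between $(V_A,S)$ and $(V_A,S^{ij})$ is at most $N\Delta$.*

*Proof.* The coalition holds every key except $\mathbf R_A$, and $\mathbf R_A\mathbf P_A$ is uniform among the matrices that vanish on $W_A$. This proves (i).

The pairs $(U,c)$ are IID across sequences, and total variation is subadditive over products. Step 4 applies the same rule to every client with independent coins. It therefore commutes with the swap and cannot increase the distance. This proves (ii). ∎

### B. Proof of Theorem 1

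Let $A=\{a\}$ and condition on $U$.

If $\mathbf G\mathbf v_a=0$, then an honest client claims the sequence exactly when $\mathbf G=0$. Hence either all honest clients claim it or none does.

If $\mathbf G\mathbf v_a\ne0$, then at most one client claims it. By Lemma 2(i), each honest client does so with probability $1/q$.

In both cases the honest claims are exchangeable, so $\Delta=0$ and the scheme is perfectly $1$-anonymous.

Here $\Lambda=1$. For $N=\lceil q\mu\rceil$, Lemma 1 gives

$$\eta\le K\beta+\frac{\mu+1}q,\qquad \ell\le2\beta+\frac{\mu+1}{mq}.$$

For (i), take $\mu=\log(2K/\eta_0)$, so that $\beta\le e^{-\mu}=\eta_0/(2K)$. Let $q$ be the least prime that is at least $\max\{K,2(\mu+1)/\eta_0\}$. Then $\eta\le\eta_0$, and Bertrand's postulate gives the bound on $N$.

For (ii), take $\mu=m+4\sqrt{m\log K}=(1+o(1))m$. Let $q$ be the least prime that is at least $K$, so $q=(1+o(1))K$ by the prime number theorem. For large $K$, the Chernoff bound gives $\beta\le\exp(-(\mu-m)^2/(2\mu))\le K^{-4}$. The three claims follow. ∎

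### C. Proof of Theorem 2

Let $P$ be the conditional law of $c$ given $U$, and let $e_i$ be the claim vector in which only client $i$ claims. Let $D$ be the event that $i$ or $j$ claims together with another client. This event is invariant under the swap. Outside $D$, the only vectors changed by the swap are $e_i$ and $e_j$. Hence the conditional distance is at most

$$|P(e_i)-P(e_j)|+P(D)\le|P(c_i=1)-P(c_j=1)|+2P(D).$$

Lemma 1 gives $\mathbb E\,P(D)\le2p^2\Lambda$.

If $\mathbf v_i\notin W_A$, then $P(c_i=1)=p$ by Lemma 2(i). Otherwise $P(c_i=1)=c_i$. The claim $c_i$ has mean $p$ and is independent of the points, so

$$\mathbb E\,|P(c_i=1)-p|\le2p\,\mathbb P[\mathbf v_i\in W_A]\le2p\,\frac{q^t-1}{q^{n+1}-1}\le2p\,q^{\,t-n-1}.$$

The same holds for $j$. Thus $\Delta\le4p\,q^{\,t-n-1}+4p^2\Lambda$, and Lemma 2(ii) gives the stated $\delta$.

For the special parameters, we have $K=\Theta(q^n)$, $\Lambda=\Theta(q^{n-1})$, $Np=\Theta(\log K)$ and $\beta\le e^{-Np}\le p=q^{1-2n}$. Substituting into Lemma 1 and the formula for $\delta$ completes the proof. ∎

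## Appendix B: Proofs of the Converse Results

### A. Lemmas

**Lemma 3.** *Suppose that the keys commute.*

*(i) The operator $\mathbb E_A\mathbb E_B$ is conditional expectation on $\mathcal F_A\cap\mathcal F_B$. The views $V_A$ and $V_B$ are independent given this $\sigma$-field.*

*(ii) For distinct $i,j,k$, let $\mathcal H=\mathcal F_{ij}\cap\mathcal F_{ik}\cap\mathcal F_{jk}$. Then $S_i,S_j,S_k$ are independent given $\mathcal H$, and $\mathbb E[f(S_i)\mid\mathcal H]=\mathbb E_{jk}f(S_i)$ for every $f$.*

*Proof.* A product of commuting orthogonal projections is the projection onto the intersection of their ranges. If $g$ is $\mathcal F_A$-measurable, then $\mathbb E_Bg=\mathbb E_B\mathbb E_Ag=\mathbb E[g\mid\mathcal F_A\cap\mathcal F_B]$. This is the conditional independence in (i).

Similarly, $\mathbb E_{jk}f(S_i)=\mathbb E_{jk}\mathbb E_{ij}\mathbb E_{ik}f(S_i)=\mathbb E[f(S_i)\mid\mathcal H]$. Thus $S_i$ is independent of $(S_j,S_k)$ given $\mathcal H$. The same holds for $S_j$, which proves (ii). ∎

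For nonnegative random variables $f,g$ and an integer $a\ge0$, write

$$f\preceq_a g\quad\text{if}\quad\mathbb E\,(e^{-a\epsilon}f-g)_+\le a\delta .$$

By Jensen's inequality, this relation is preserved when the same conditional expectation is applied to both sides. It is also preserved when $a$ increases. If $f\preceq_ag$ and $g\preceq_{a'}h$, then $f\preceq_{a+a'}h$, because

$$e^{-(a+a')\epsilon}f-h=e^{-a'\epsilon}(e^{-a\epsilon}f-g)+(e^{-a'\epsilon}g-h).$$

For a pair $B=\{i,j\}$, let $I_B=\mathbf 1\{S_i\cap S_j\neq\emptyset\}$.

**Lemma 4.** *Suppose that the keys commute, $K\ge6$, and the scheme is $(2,\epsilon,\delta)$-anonymous. For all pairs $A,B,A',B'$ with $A\cap B=A'\cap B'=\emptyset$,*

$$\mathbb E_AI_B\preceq_{14}\mathbb E_{A'}I_{B'}.$$

*Proof.* Let $C$ be obtained from $B$ by one swap of clients outside $A$. Apply Definition 2 to $\phi=I_B\mathbf 1\{\mathbb E_AI_B>e^\epsilon\mathbb E_AI_C\}$. This gives $\mathbb E_AI_B\preceq_1\mathbb E_AI_C$. Using at most two swaps, we obtain

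$$\mathbb E_AI_B\preceq_2\mathbb E_AI_C\qquad\text{for all pairs $B,C$ disjoint from }A. \tag{3}$$

Now choose $C$ disjoint from both $A$ and $B$. Since $I_B$ is $\mathcal F_B$-measurable, commutation and (3) give

$$\mathbb E_AI_B=\mathbb E_B\mathbb E_AI_B\preceq_2\mathbb E_B\mathbb E_AI_C=\mathbb E_A\mathbb E_BI_C\preceq_2\mathbb E_A\mathbb E_BI_A=\mathbb E_BI_A. \tag{4}$$

Finally, choose a pair $D$ disjoint from $A\cup A'$. By (3) and (4),

$$\mathbb E_AI_B\preceq_2\mathbb E_AI_D\preceq_4\mathbb E_DI_A\preceq_2\mathbb E_DI_{A'}\preceq_4\mathbb E_{A'}I_D\preceq_2\mathbb E_{A'}I_{B'}.$$

∎

### B. Proof of Theorem 4

*Part (i).* Fix a function $f$ of $t$ sets. For a $t$-element coalition $A$, define $g_A=\mathbb E_Af(S_B)$, where $B$ is an ordered tuple of $t$ distinct clients outside $A$. By perfect anonymity, $g_A$ does not depend on the choice of $B$.

Let $A,B,C$ be disjoint sets of size $t$, each ordered arbitrarily. Then

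$$g_A=\mathbb E_B\mathbb E_Af(S_B)=\mathbb E_B\mathbb E_Af(S_C)=\mathbb E_A\mathbb E_Bf(S_C)=\mathbb E_A\mathbb E_Bf(S_A)=g_B .$$

Since $K\ge3t$, any two $t$-element sets are both disjoint from a third. Hence all the $g_A$ equal one random variable, which is measurable with respect to $\mathcal P=\bigcap_{|A|=t}\mathcal F_A$.

Therefore $\mathbb E_Af(S_B)=\mathbb E[f(S_B)\mid\mathcal P]$ for every $f$. Given $\mathcal P$, any $t$ of the sets are thus independent of the view of any $t$ other clients.

Taking $f$ to depend on one argument shows that all the sets have the same conditional law, and that each is independent of any $t$ others. So any $t$ of them are IID. Two disjoint groups of $t$ are independent of each other, which proves (i).

*Part (ii).* Condition on $\mathcal P$, so that any four sets are IID. Let $\mu(x)=\mathbb P[x\in S_1]$ and $\mu(x,y)=\mathbb P[x,y\in S_1]$, and restrict sums to sequences with $\mu(x)>0$. Define

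$$X_{ij}=\sum_{x\in S_i\cap S_j}\frac1{\mu(x)},\qquad X=\sum_{i<j}X_{ij}.$$

We have $\mathbb E[X_{ij}\mid S_i]=m$. Thus two terms that share one index are uncorrelated, by three-wise independence. Terms with disjoint indices are independent. Moreover,

$$\mathbb E X_{ij}^2=\sum_{x,y}\frac{\mu(x,y)^2}{\mu(x)\mu(y)}\le\sum_{x,y}\frac{\mu(x,y)}{\mu(x)}\le mN .$$

The Cauchy–Schwarz inequality gives

$$\mathbb P[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{Q^2m^2}{Q^2m^2+Q(mN-m^2)}=\frac Q{Q+N/m-1}.$$

Averaging over $\mathcal P$ proves the bound on $\eta$. Solving for $N$ gives the lower bound on $N^*$, and (2) gives the upper bound. ∎

### C. Proof of Theorem 5

*Counting from one collision.* Let $X=\sum_AI_A$, where the sum is over pairs. Let $X_A$ be the number of colliding pairs disjoint from $A$, and let $Z_A=\mathbb E_AX_A$.

Suppose that $A$ collides and that $h$ other clients use the same sequence. Then $X=1+2h+X_A$ and $X_A\ge\binom h2\ge h-1$. Hence $X\le3(1+X_A)$. By Jensen's inequality conditional on $\mathcal F_A$,

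$$\eta=\sum_A\mathbb E\Big[\frac{I_A}X;\,X>0\Big]\ge\frac13\sum_A\theta_A,\qquad\text{where }\ \theta_A=\mathbb E\,\frac{I_A}{1+Z_A}. \tag{5}$$

Fix four distinct clients and label them $1,2,3,4$. Let $\mathcal G=\mathcal F_{13}\cap\mathcal F_{24}$ and

$$g=\mathbb E_{13}I_{24}=\mathbb E[I_{24}\mid\mathcal G].$$

By Lemma 4, for every pair $A$ we have $e^{-14\epsilon}Z_A\le Qg+\zeta_A$, with $\zeta_A\ge0$ and $\mathbb E\zeta_A\le14Q\delta$. Since $1/(u+\zeta)\ge1/u-\zeta$ for $u\ge1$ and $\zeta\ge0$,

$$\theta_A\ge e^{-14\epsilon}\Big(\mathbb E\,\frac{I_A}{1+Qg}-14Q\delta\Big). \tag{6}$$

*Collisions of one pair.* Let $\lambda_k$ be the conditional law of client $k$'s sequence given $\mathcal G$, and let $5$ denote a fifth client. Define

$$\xi=\sum_x\big(e^{-\epsilon}\lambda_5(x)-\lambda_1(x)\big)_++\sum_x\big(e^{-\epsilon}\lambda_5(x)-\lambda_2(x)\big)_+ .$$

The set of $x$ that contribute to the first sum is known to the coalition $\{2,4\}$. Test whether client 5's sequence lies in this set, and swap clients 1 and 5. By Definition 2, the first sum has mean at most $\delta$. The coalition $\{1,3\}$ gives the same bound for the second sum, so $\mathbb E\xi\le2\delta$.

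We have $\sum_x\min\{\lambda_1(x),\lambda_2(x)\}\ge e^{-\epsilon}-\xi$. By Lemma 3(i), clients 1 and 2 choose independently given $\mathcal G$. Hence

$$\mathbb E[I_{12}\mid\mathcal G]=\sum_x\lambda_1(x)\lambda_2(x)\ge\frac{(e^{-\epsilon}-\xi)_+^2}N\ge\frac{e^{-2\epsilon}}N-2\xi. \tag{7}$$

*Conclusion.* Apply (6) to the pairs $\{1,2\}$ and $\{2,4\}$, and condition on $\mathcal G$. With (7), this yields

$$\theta_{12}+\theta_{24}\ge e^{-14\epsilon}\,\mathbb E\,\frac{e^{-2\epsilon}/N+g}{1+Qg}-32Q\delta\ge e^{-16\epsilon}\min\Big\{\frac1N,\frac1Q\Big\}-32Q\delta .$$

Averaged over all ordered choices of the four clients, the left side equals $(2/Q)\sum_A\theta_A$. The theorem follows from (5) and $\frac{16}3Q^2\le2K^4$. ∎

### D. Proof of Theorem 6

Counting ordered pairs on each sequence gives

$$mK\ell=\sum_{i\ne j}\Gamma_{ij},\qquad \Gamma_{ij}=\sum_x\mathbb E\,\frac{b_i^xb_j^x}{1+\sum_{k\ne i,j}b_k^x}. \tag{8}$$

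We bound $\Gamma_{12}$; the argument is the same for every pair. We drop the superscript $x$ and write $\int f=\sum_x\mathbb Ef^x$. Thus $\int1=N$ and $\int b_k=m$.

Let $d(f,g)=\int(f-g)_+$. On families with integral $m$, this is half the $L^1$ distance. It is therefore a metric, and conditional expectations do not increase it. Anonymity against $A$ gives

$$d(\mathbb E_Ab_i,\mathbb E_Ab_j)\le m\delta\qquad(i,j\notin A). \tag{9}$$

To see this, take $\phi=|S_i\cap L|/m$, where $L=\{x:\mathbb E_Ab_i^x>\mathbb E_Ab_j^x\}$.

*Part (i).* Let $\mathcal G=\mathcal F_1\cap\mathcal F_2$. Put $u_k=\mathbb E[b_k\mid\mathcal G]=\mathbb E_1\mathbb E_2b_k$ and $u=\min\{u_1,u_2\}$. For $k\ge3$, applying (9) with $A=\{2\}$ and with $A=\{1\}$ gives $d(u_1,u_k)\le m\delta$ and $d(u_2,u_k)\le m\delta$. Consequently,

$$d(u_1,u_2)\le2m\delta,\qquad\int u\ge m(1-2\delta),\qquad\int(u_k-u)_+\le2m\delta. \tag{10}$$

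By Lemma 3(i), $\mathbb E[b_1b_2\mid\mathcal G]=u_1u_2$. Hence

$$\Gamma_{12}\ge\frac{\int u^2}{K-1}\ge\frac{m^2(1-2\delta)^2}{N(K-1)},$$

and (8) proves (i).

*Part (ii).* We show that a collision of clients 1 and 2 cannot usually involve many other clients. Fix $k\ge3$. Let $\mathcal H=\mathcal F_{12}\cap\mathcal F_{1k}\cap\mathcal F_{2k}$, which contains $\mathcal G$. Put $w_i=\mathbb E[b_i\mid\mathcal H]$ for $i\in\{1,2,k\}$.

Choose $l\notin\{1,2,k\}$. By Lemma 3(ii), $w_1=\mathbb E_1\mathbb E_{2k}b_1$. By (9), this is within distance $m\delta$ of

$$\mathbb E_1\mathbb E_{2k}b_l=\mathbb E_{2k}\mathbb E_1b_l,$$

which in turn is within $m\delta$ of $\mathbb E_{2k}\mathbb E_1b_2=u_2$. With (10), we get $d(u_1,w_1)\le4m\delta$. Likewise, $d(u_2,w_2)\le4m\delta$.

For $i=1,2$, let $\gamma_{ik}=\mathbb E[(u_i-w_i)_+\mid\mathcal G]$, so that $\int\gamma_{ik}\le4m\delta$. Pointwise,

$$w_1w_2\ge u_1u_2-u_2(u_1-w_1)_+-u_1(u_2-w_2)_+ .$$

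By Lemma 3(ii), and since $0\le1-w_k\le1$,

$$\mathbb E[b_1b_2(1-b_k)\mid\mathcal G]=\mathbb E[w_1w_2(1-w_k)\mid\mathcal G]\ge u_1u_2(1-u_k)-u_2\gamma_{1k}-u_1\gamma_{2k}.$$

Subtracting this from $\mathbb E[b_1b_2\mid\mathcal G]=u_1u_2$ gives

$$\mathbb E[b_1b_2b_k\mid\mathcal G]\le u_1u_2u_k+u_2\gamma_{1k}+u_1\gamma_{2k}. \tag{11}$$

Define

$$\zeta=\sum_{k\ge3}\big(\gamma_{1k}+\gamma_{2k}+(u_k-u)_+\big),\qquad H=u+Ku^2+\zeta .$$

Then $\int\zeta\le10Km\delta$. Where $u>0$, the conditional Cauchy–Schwarz inequality, (11) and $u\le1$ give

$$\mathbb E\Big[\frac{b_1b_2}{1+\sum_{k\ge3}b_k}\,\Big|\,\mathcal G\Big]\ge\frac{u_1u_2}{1+\sum_{k\ge3}(u_k+\gamma_{1k}/u_1+\gamma_{2k}/u_2)}\ge\frac{u^2}{1+Ku+\zeta/u}=\frac{u^3}H .$$

Thus $\Gamma_{12}\ge\int u^3/H$, where the integrand is taken to be zero when $u=0$. Hölder's inequality gives

$$\Big(\int u\Big)^3\le\Big(\int\frac{u^3}H\Big)\Big(\int\sqrt H\Big)^2 .$$

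Since $\sqrt H\le\sqrt u+\sqrt K\,u+\sqrt\zeta$ and $\int u\le m$, the Cauchy–Schwarz inequality gives

$$\Big(\int\sqrt H\Big)^2\le\big(\sqrt{Nm}+m\sqrt K+\sqrt{10NKm\delta}\big)^2\le3m\,(N+mK+10NK\delta).$$

With (10), we conclude that

$$\Gamma_{12}\ge\frac{m^2(1-2\delta)^3}{3(N+mK+10NK\delta)},$$

and (8) proves (ii). ∎

### E. Proof of Corollary 1

For a pair $A$, let $Y_\tau$ consist of the coalition's view and the full assignment in round $\tau$. Let $s_{A,\tau}=I(\Sigma;Y_\tau\mid Y_{<\tau})$. The chain rule gives $\sum_\tau s_{A,\tau}\le s$. Summing over the $Q$ pairs shows that some round $\tau$ has $s_{A,\tau}\le Qs/T$ for every $A$. Fix this round.

Let $P_\Sigma$ be the law of $Y_\tau$ given $\Sigma$. By independence across rounds, it is also the law given $(\Sigma,Y_{<\tau})$. Let $\bar P$ be the law given $Y_{<\tau}$ alone. Pinsker's inequality gives

$$\mathbb E\,\mathrm{TV}(P_\Sigma,\bar P)\le\sqrt{s_{A,\tau}/2}\le\frac K2\sqrt{\frac sT}.$$

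For $i,j\notin A$ and a law $P$, let $P^{ij}$ be its image under the swap, and let $\Phi(P)=\sum_y(P(y)-e^\epsilon P^{ij}(y))_+$. Anonymity of the $T$-round scheme gives $\mathbb E\,\Phi(\bar P)\le\delta$, since a test may depend on $Y_{<\tau}$. Therefore

$$\mathbb E\,\Phi(P_\Sigma)\le\delta+(1+e^\epsilon)\,\mathbb E\,\mathrm{TV}(P_\Sigma,\bar P)\le\delta+e^\epsilon K\sqrt{s/T}.$$

So round $\tau$, with $\Sigma$ added to $V_0$, is anonymous with the stated parameter against all pairs, and hence against smaller coalitions. Its keys commute because they commute given $\Sigma$. Its failure probability and collision rate are unchanged. ∎

### F. Proof of Theorem 7

Fix $x$. For $i\ne j$, Lemma 3(i) and $\eta=0$ give

$$0=\mathbb E[b_ib_j]=\mathbb E\big[(\mathbb E_jb_i)(\mathbb E_ib_j)\big].$$

Say that $j$ *excludes* $i$ if $\mathbb E_jb_i=0$. For every value of the keys and every pair of clients, at least one of the two excludes the other. The actual user of $x$ is never excluded.

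Let the list of $A$ consist of the clients outside $A$ that no member of $A$ excludes. It is computable from $V_A$, and it contains the user of $x$ if that user is outside $A$.

Fix the keys, and order the clients by the number of clients that exclude them, in increasing order. Among the first $h$ clients, one is excluded by at least $(h-1)/2$ of the others. The $h$-th client is therefore excluded by at least $\lfloor h/2\rfloor$ clients.

That client is on the list only if $A$ avoids it and all who exclude it. A uniform $t$-element set avoids $a$ given clients with probability at most $(1-t/K)^a$. The average size of the list is thus at most

$$\sum_{h\ge1}(1-t/K)^{1+\lfloor h/2\rfloor}\le2\sum_{a\ge1}(1-t/K)^a\le\frac{2K}t .$$

∎
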